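# A Short Proof of the Beck–Srikant Error Bounds for Constant Step-Size $Q$-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Beck–Srikant bound on the expected error of constant step-size $Q$-learning, under the original persistence of excitation assumption. The proof subtracts from the error a running average of the noise in which every coordinate decays in every time slot, whether or not it is visited. This average has deterministic weights, so orthogonality bounds it under any control policy, and one induction bounds the remainder. The resulting constants are no larger than the original ones, and every step-size in $(0,1)$ is allowed. The argument also bypasses a lemma of the original proof which, as we show, can fail for history-dependent policies.

## 1. Introduction

$Q$-learning estimates the optimal action values of a controlled Markov chain from observed transitions. Its convergence with decreasing step-sizes was proved by Watkins and Dayan [14] and by Tsitsiklis [13]. With a constant step-size the estimates keep fluctuating, and the question is how large the error remains. Beck and Srikant [1] bounded its first moment under a weak assumption: in each frame of $L$ time slots, the least visited state-action pair receives at least one visit in conditional expectation. The control policy is otherwise arbitrary.

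Their proof follows Tsitsiklis in subtracting from the error a noise-driven system whose coordinates move only when visited. They study this system along the random visit times of each pair. They then use seven auxiliary bounds to compare all quantities with their values at the start of a frame. Returning from visit times to ordinary time is delicate, because the number of visits depends on the noise. The lemma that makes this step, [1, Lemma 3.1], is false in its stated generality (see the appendix).

Later analyses obtain sharper rates with more machinery. Qu and Wierman [12], Li et al. [10] and Peng [11] handle the random weights by martingale concentration and union bounds. Chen et al. [7] use a smoothed Lyapunov function and the mixing of a fixed behavior policy. Lee, Hu and He [9] use comparison systems under independent sampling. Beck and Srikant also revisited the problem in [2], which we recall as giving a bound for all step-sizes but were unable to consult. We claim no priority for removing the step-size restriction.

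The closest work in method is that of Bravo and Cominetti [5, Section 2.1], who subtract a running average of the noise from a stochastic iteration of a nonexpansive map. Chandak [6] uses this device for an elementary analysis of contractions, and Blaser and Zhang [4] extend the nonexpansive theory to Markovian noise. These papers analyze iterations with a fixed mean map, which a history-dependent policy does not provide.

Our contribution is to apply the device directly to the asynchronous iteration, letting the average decay at unvisited coordinates too. The mismatch at those coordinates is no larger in order than the perturbation already present. Contraction is then recovered on each sample path by a perturbed form of the standard induction for asynchronous iterations [3]. No visit times, increment bounds, concentration inequalities or smoothing are needed.

Section 2 sets up the model and records the synchronous argument, which is the same as in [1]. Section 3 reuses its noise estimate to prove the main result, Theorem 3.3.

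## 2. Synchronous $Q$-Learning

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and put $N=|\mathcal S\times\mathcal A|$. Action $u$ in state $i$ earns the deterministic reward $r(i,u)$ and leads to state $j$ with probability $p_{ij}(u)$. The discount factor is $\alpha\in(0,1)$ and the step-size is $\varepsilon\in(0,1)$. We write $\|\cdot\|$ for the maximum norm and set
$$\rho=1-\varepsilon(1-\alpha).$$
The $Q$-function is the fixed point $Q$ of the operator
$$(Tq)(i,u)=r(i,u)+\alpha\sum_j p_{ij}(u)\max_v q(j,v).$$
The inequality $|\max f-\max g|\le\max|f-g|$ gives the following.

**Fact 1.** $\|Tq-Tq'\|\le\alpha\|q-q'\|$ for all $q,q'$.

Starting from a deterministic $\hat Q_0$, the algorithm updates a pair $(i,u)$ by
$$\hat Q_{k+1}(i,u)=(1-\varepsilon)\hat Q_k(i,u)+\varepsilon\Big[r(i,u)+\alpha\max_v\hat Q_k(j,v)\Big],\tag{1}$$
where the next state $j$ has conditional law $p_{i\cdot}(u)$ given the past. The error is $\tilde Q_k=\hat Q_k-Q$.

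Whichever pairs are updated, (1) preserves the ball about the origin of radius $\max\{\|\hat Q_0\|,\|r\|/(1-\alpha)\}$. This proves another standard fact [8].

**Fact 2.** There are constants such that $\|\hat Q_k\|\le\hat Q_{\max}$ and $\|\tilde Q_k\|\le\tilde Q_{\max}$ for all $k$.

Any such constants may be used below.

The synchronous algorithm updates every pair in every slot, so
$$\tilde Q_{k+1}=(1-\varepsilon)\tilde Q_k+\varepsilon(T\hat Q_k-TQ)+\varepsilon\xi_k,\tag{2}$$
where $\xi_k(i,u)$ is $\alpha\max_v\hat Q_k(j,v)$ minus its conditional mean. A variance is at most a second moment, so $E\|\xi_k\|_2^2\le N\alpha^2\hat Q_{\max}^2$.

### 2.1. The Averaged Noise

**Lemma 2.1.** Let $(\mathcal F_k)$ be a filtration. Let $\xi_k$ be $\mathcal F_{k+1}$-measurable random vectors with $E(\xi_k\mid\mathcal F_k)=0$ and $E\|\xi_k\|_2^2\le\sigma^2$. Define
$$y_{k+1}=(1-\varepsilon)y_k+\varepsilon\xi_k,\qquad y_0=0.\tag{3}$$
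Then $E\|y_k\|\le\sigma\sqrt{\varepsilon/(2-\varepsilon)}$ for all $k$.

**Proof.** Since $y_k$ is $\mathcal F_k$-measurable, $E\langle y_k,\xi_k\rangle=0$. Hence
$$E\|y_{k+1}\|_2^2\le(1-\varepsilon)^2E\|y_k\|_2^2+\varepsilon^2\sigma^2.$$
Induction gives $E\|y_k\|_2^2\le\varepsilon\sigma^2/(2-\varepsilon)$, and $(E\|y_k\|)^2\le E\|y_k\|_2^2$. $\square$

### 2.2. Error Dynamics

Put $d_k=\tilde Q_k-y_k$. Subtracting (3) from (2) and using Fact 1 gives
$$\|d_{k+1}\|\le(1-\varepsilon)\|d_k\|+\varepsilon\alpha\|\tilde Q_k\|\le\rho\|d_k\|+\varepsilon\alpha\|y_k\|.$$
Therefore $E\|d_k\|\le\rho^k\|\tilde Q_0\|+\frac{\alpha}{1-\alpha}\sup_jE\|y_j\|$. Adding $E\|y_k\|$ and applying Lemma 2.1 proves the following.

**Theorem 2.2.** For synchronous $Q$-learning and all $k\ge0$,
$$E\|\tilde Q_k\|\le\rho^k\|\tilde Q_0\|+\frac{\alpha\hat Q_{\max}}{1-\alpha}\sqrt{\frac{N\varepsilon}{2-\varepsilon}}.$$

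Together with Markov's inequality, this gives [1, Theorem 2.1].

## 3. Asynchronous $Q$-Learning

The asynchronous algorithm observes one trajectory $s_k=(x_k,u_k)$. In slot $k$ it applies (1) only to the pair $s_k$, with $j=x_{k+1}$. Let $\mathcal I_k$ be the $\sigma$-field generated by $s_0,\dots,s_k$. Actions may be randomized and may depend on the entire past, and
$$P(x_{k+1}=j\mid\mathcal I_k)=p_{x_kj}(u_k).$$

For $m\ge1$, frame $m$ consists of the slots $(m-1)L+1,\dots,mL$. Let $K^{(m)}_{\min}$ be the smallest number of visits that any pair receives in this frame. The hypothesis of [1] is as follows.

**Assumption 1.** For some positive integer $L$, we have $E\big(K^{(m)}_{\min}\mid\mathcal I_{(m-1)L}\big)\ge1$ for all $m\ge1$.

The noise in slot $k$ is the scalar
$$w_k=\max_v\hat Q_k(x_{k+1},v)-\sum_jp_{x_kj}(u_k)\max_v\hat Q_k(j,v).$$
It is $\mathcal I_{k+1}$-measurable, and
$$E(w_k\mid\mathcal I_k)=0,\qquad E(w_k^2)\le\hat Q_{\max}^2,\qquad |w_k|\le W_{\max}:=2\hat Q_{\max}.$$

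We study recursions of the form
$$e_{k+1}(s)=\begin{cases}(1-\varepsilon)e_k(s)+\varepsilon(g_k+\alpha w_k),&s=s_k,\\ e_k(s),&s\ne s_k.\end{cases}\tag{4}$$
Here $e_0$ is deterministic, $g_k$ is $\mathcal I_k$-measurable, and there are constants $\beta\in[0,1)$ and $B$ with
$$|g_k|\le\beta\|e_k\|,\qquad\|e_k\|\le B.$$
There are two cases of interest.

- The error $\tilde Q_k$ satisfies (4) with $g_k=(T\hat Q_k-TQ)(s_k)$, $\beta=\alpha$ and $B=\tilde Q_{\max}$.
- The noise-driven system $z_k$ of [1] is the solution of (4) with $z_0=0$ and $g_k=0$. Here $\beta=0$ and, by convexity, we can take $B=\alpha W_{\max}$.

The first case suffices to bound the error. We include the second because [1, Theorem 3.3] is stated for $D_k:=\tilde Q_k-z_k$.

### 3.1. The Averaged Noise

Let $\xi_k$ be the vector with entry $\alpha w_k$ at $s_k$ and zeros elsewhere. Define $y_k$ by the *synchronous* recursion (3). Since $s_k$ is $\mathcal I_k$-measurable, Lemma 2.1 applies with $\sigma=\alpha\hat Q_{\max}$ and gives
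$$E\|y_k\|\le\nu:=\frac{\alpha W_{\max}}2\sqrt{\frac{\varepsilon}{2-\varepsilon}}.\tag{5}$$

### 3.2. Error Dynamics

Put $d_k=e_k-y_k$. Subtracting (3) from (4) cancels the new noise:
$$d_{k+1}(s)=\begin{cases}(1-\varepsilon)d_k(s)+\varepsilon g_k,&s=s_k,\\ (1-\varepsilon)d_k(s)+\varepsilon e_k(s)=d_k(s)+\varepsilon y_k(s),&s\ne s_k.\end{cases}\tag{6}$$
In particular, $d_{k+1}$ is $\mathcal I_k$-measurable. Also $\|d_{k+1}\|\le(1-\varepsilon)\|d_k\|+\varepsilon\|e_k\|$ and $d_0=e_0$. Thus $\|d_1\|\le\|e_0\|$, and $\|d_k\|\le B$ for all $k$.

**Lemma 3.1.** Fix $t\ge0$. For $k\ge t$, let $n_k(s)$ count the visits to $s$ in slots $t,\dots,k-1$, and let $Y_k=\varepsilon\sum_{j=t}^{k-1}\|y_j\|$. Then, for every $s$,
$$|d_k(s)|\le\Big(\beta+(1-\beta)(1-\varepsilon)^{n_k(s)}\Big)\|d_t\|+Y_k.\tag{7}$$
In particular, $\|d_k\|\le\|d_t\|+Y_k$.

**Proof.** The claim is clear for $k=t$. Suppose that it holds at time $k$. For $s\ne s_k$, the second line of (6) gives (7) at time $k+1$. For $s=s_k$, the induction hypothesis gives
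$$|g_k|\le\beta\big(\|d_k\|+\|y_k\|\big)\le\beta\|d_t\|+Y_k+\|y_k\|.$$
Add $\varepsilon$ times this inequality to $1-\varepsilon$ times (7). By the first line of (6), this proves (7) at time $k+1$. $\square$

We now take expectations, one frame at a time.

**Lemma 3.2.** Suppose that Assumption 1 holds and $N\ge2$, and put $c=(L-1)(L-2)/2$. For $m\ge0$ and $mL<k\le(m+1)L$,
$$E\|e_k-y_k\|\le\big(1-\varepsilon(1-\beta)\big)^m\|e_0\|+\frac{L\nu}{1-\beta}+\varepsilon cB+\varepsilon(L-1)\nu.\tag{8}$$

**Proof.** Let $t=mL+1$ and $K=K_{\min}^{(m+1)}$. Since $N\ge2$, we have $K\le L-1$, and so
$$(1-\varepsilon)^K\le1-\varepsilon K+\varepsilon^2\tbinom K2\le1-\varepsilon K+\varepsilon^2c.$$
Every pair has $n_{t+L}(s)\ge K$, so Lemma 3.1 yields
$$\|d_{t+L}\|\le\big(1-\varepsilon(1-\beta)K\big)\|d_t\|+(1-\beta)\varepsilon^2cB+Y_{t+L}.$$
The vector $d_t$ is $\mathcal I_{mL}$-measurable, so Assumption 1 gives $E(K\|d_t\|)\ge E\|d_t\|$. By (5), the numbers $a_m=E\|d_{mL+1}\|$ therefore satisfy
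$$a_{m+1}\le\big(1-\varepsilon(1-\beta)\big)a_m+(1-\beta)\varepsilon^2cB+\varepsilon L\nu,\qquad a_0\le\|e_0\|.$$
Summing the geometric series bounds $a_m$ by the first three terms on the right of (8). Finally, $\|d_k\|\le\|d_t\|+Y_k$ and $EY_k\le\varepsilon(L-1)\nu$. $\square$

The main result now follows from the triangle inequality.

**Theorem 3.3.** Let Assumption 1 hold and let $\varepsilon\in(0,1)$. For all $m\ge0$ and $k\ge mL$, both $E\|\tilde Q_k\|$ and $E\|D_k\|$ are at most
$$\rho^m\|\tilde Q_0\|+\frac{\alpha LW_{\max}}{1-\alpha}\sqrt{\frac{\varepsilon}{2-\varepsilon}}+\frac{L(L-1)}2\,\varepsilon\,\big(\tilde Q_{\max}+\alpha W_{\max}\big).\tag{9}$$

**Proof.** The case $k=0$ is immediate. If $N=1$, there is no noise and $D_k=\tilde Q_k=\rho^k\tilde Q_0$. So let $k\ge1$ and $N\ge2$, in which case Assumption 1 forces $L\ge2$.

Write $M=\tilde Q_{\max}+\alpha W_{\max}$, and choose $l$ with $lL<k\le(l+1)L$. Then $l\ge m-1$, so $\rho^l\le\rho^m+\varepsilon$. Since $D_k=(\tilde Q_k-y_k)-(z_k-y_k)$, adding the bounds (8) for $\tilde Q$ and for $z$ gives
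$$E\|D_k\|\le\rho^m\|\tilde Q_0\|+\Big(\frac{L\nu}{1-\alpha}+L\nu\Big)+\varepsilon cM+\varepsilon\big(\tilde Q_{\max}+2(L-1)\nu\big).$$
The second term is at most $2L\nu/(1-\alpha)$, which is the middle term of (9). The last term is at most $\varepsilon(L-1)M$, because $2\nu\le\alpha W_{\max}$ and $L\ge2$. As $c+L-1=L(L-1)/2$, this proves the bound for $D_k$.

For $\tilde Q_k=(\tilde Q_k-y_k)+y_k$, the same sum applies with the bound on $E\|z_k-y_k\|$ replaced by the smaller bound $\nu$ on $E\|y_k\|$. $\square$

For comparison, [1, Theorem 3.3] asserts for $\varepsilon<1/L$ that
$$E\|D_{mL}\|\le\rho^m\tilde Q_{\max}+\frac{\alpha L}{1-\alpha}\sqrt{\frac{\varepsilon NW_{\max}^2}{2-\varepsilon}}+\frac{L(L-1)}{2(1-\alpha)}\,\varepsilon\,\big(\Delta_{D_{\max}}+\alpha\Delta_{\tilde Q_{\max}}\big).\tag{10}$$
We have written the middle term as it results from Lemma 3.2 and the appendix of [1]. By their definitions, the constants there satisfy $\Delta_{D_{\max}}\ge\tilde Q_{\max}+W_{\max}$ and $\Delta_{\tilde Q_{\max}}\ge0$.

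Thus each term of (9) is at most the corresponding term of (10), and the middle term is smaller by a factor of $\sqrt N$. The bounds on $E\|\tilde Q_k\|$ in [1] add further nonnegative terms to (10), so they also follow from (9). So does [1, Theorem 3.4], which we state next.

**Theorem 3.4.** Let Assumption 1 hold and let $\theta>0$. For every sufficiently small $\varepsilon$, there is a $K_\varepsilon$ such that $E\|\tilde Q_k\|\le\theta$ for all $k\ge K_\varepsilon$.

**Proof.** The proof of Fact 2 provides constants independent of $\varepsilon$. Hence the last two terms of (9) sum to at most $\theta/2$ for all small $\varepsilon$. For such an $\varepsilon$, choose $m\ge1$ with $\rho^m\|\tilde Q_0\|\le\theta/2$ and set $K_\varepsilon=mL$. $\square$

## 4. Conclusions

The asynchronous bound of Beck and Srikant follows from the synchronous noise estimate and one pathwise induction. Averaging the noise with deterministic weights makes that estimate valid for every control policy. The exploration assumption then enters the recursion only through the inequality $E(K\|d_t\|)\ge E\|d_t\|$.

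We have not tried to optimize the dependence on $L$ or on $1-\alpha$. For a fixed behavior policy, sharper rates are given in [10, 11].

## 5. Appendix: The Noise-Driven System under an Adaptive Policy

Nothing above depends on this appendix. It explains why we do not use the estimate
$$E\,z_k(s)^2\le\frac{\varepsilon}{2-\varepsilon}W_{\max}^2\tag{11}$$
of [1, Lemma 3.1]. That estimate holds after any fixed number of visits to $s$. At a fixed time it can fail, because the policy can stop visiting $s$ once $z_k(s)$ is large.

Take $\mathcal S=\{0,1\}$, $\mathcal A=\{a,b\}$, $p_{ij}(u)=1/2$, $\alpha=1/4$ and $r(i,u)=\hat Q_0(i,u)=i$. By induction, $\hat Q_k(i,u)\in[i,i+1/3]$, so we may take $W_{\max}=8/3$. Moreover $|w_k|\le2/3$, and $w_k\ge1/3$ whenever $x_{k+1}=1$. In particular, $z_k(1,a)\ge-1/6$ for all $k$.

Fix $\varepsilon$ and choose $n$ with $(1-\varepsilon)^n\le1/12$. Call $n$ consecutive slots a *run* if $s_k=(1,a)$ and $x_{k+1}=1$ in each of them. Immediately after a run, the value of $z(1,a)$ is at least
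$$\frac{1-(1-\varepsilon)^n}{12}-\frac{(1-\varepsilon)^n}{6}\ge\frac1{16}.$$

Let $L$ be even. In slot 0 and in the first half of each frame, choose actions by independent fair coin tosses. In the second half, play $a$ until a run has been completed within that half, and then play $b$ until the frame ends.

The pairs visited in the first half of a frame are independent, uniform, and independent of earlier frames. Hence Assumption 1 holds for all large $L$. The states are independent and uniform, so for large $L$ a run in the second half of frame 1 ends by slot $L-1$ with probability at least $1/2$. For such $L$,
$$E\,z_L(1,a)^2\ge\frac1{512},$$
which contradicts (11) when $\varepsilon=10^{-4}$.

This example has $\varepsilon L>1$, so it does not rule out a version of (11) restricted to $\varepsilon<1/L$. Such a version would need a different argument, since the one in [1] uses no relation between $\varepsilon$ and $L$. The main theorems of [1] remain true, by Theorems 2.2, 3.3 and 3.4 above.

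## References

[1] C. L. Beck and R. Srikant, Error bounds for constant step-size $Q$-learning, *Systems & Control Letters* 61 (2012), 1203–1208.

[2] C. L. Beck and R. Srikant, Improved upper bounds on the expected error in constant step-size $Q$-learning, *Proceedings of the American Control Conference*, 2013.

[3] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989.

[4] E. Blaser and S. Zhang, Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise, arXiv:2409.19546.

[5] M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds, arXiv:2208.04193.

[6] S. Chandak, Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach, arXiv:2607.17595.

[7] Z. Chen, S. T. Maguluri, S. Shakkottai and K. Shanmugam, A Lyapunov theory for finite-sample guarantees of asynchronous $Q$-learning and TD-learning variants, arXiv:2102.01567.

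[8] A. Gosavi, Boundedness of iterates in $Q$-learning, *Systems & Control Letters* 55 (2006), 347–349.

[9] D. Lee, J. Hu and N. He, A discrete-time switching system analysis of $Q$-learning, arXiv:2102.08583.

[10] G. Li, Y. Wei, Y. Chi, Y. Gu and Y. Chen, Sample complexity of asynchronous $Q$-learning: Sharper analysis and variance reduction, arXiv:2006.03041.

[11] Y. Peng, Hitting-time bounds for asynchronous $Q$-learning, arXiv:2610.13901.

[12] G. Qu and A. Wierman, Finite-time analysis of asynchronous stochastic approximation and $Q$-learning, arXiv:2002.00260.

[13] J. N. Tsitsiklis, Asynchronous stochastic approximation and $Q$-learning, *Machine Learning* 16 (1994), 185–202.

[14] C. J. C. H. Watkins and P. Dayan, $Q$-learning, *Machine Learning* 8 (1992), 279–292.
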